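# Sharp Recovery Thresholds for the Nonconvex Weighted Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iteratively Reweighted Nuclear Norm (IRNN) algorithm replaces a concave penalty on singular values by a weighted nuclear norm with nondecreasing weights. We ask what this surrogate recovers, and whether it does as well on low-rank matrices as its vector version does on sparse vectors. We find a necessary and sufficient null space condition for all such weights. Its extremal matrices are built from noncommuting $2\times2$ blocks. We then determine the restricted isometry threshold, up to the rounding of one integer. For the nuclear norm truncated at $k<r$, the threshold on the restricted condition number of order $2r$ is $3+2\sqrt{2r/(r-k)}$, whereas the vector problem tolerates $4r/(r-k)$. Thus passing to singular values costs a square root. We also find the smaller threshold below which IRNN with fixed weights succeeds from every starting point, and we quantify the gain of SCAD, MCP and related penalties on matrices with large singular values.

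## 1. Introduction

This paper studies the recovery of a matrix $M\in\mathbb R^{m\times n}$ of rank at most $r$ by
$$
\min_X\ \|X\|_w=\sum_{i=1}^m w_i\sigma_i(X)\quad\text{s.t.}\quad \mathcal A(X)=\mathcal A(M).\tag{1}
$$
Here $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular values, and $2\le 2r<m\le n$. The weights and the linear map $\mathcal A$ are subject to the following assumptions.

- **A1** $0\le w_1\le\dots\le w_m$ and $w_{r+1}>0$.
- **A2** For an integer $s$ with $2r\le s<m$ and some $\kappa>1$,
$$
\|X\|_F^2\le\|\mathcal A(X)\|^2\le\kappa\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le s .
$$

Up to scaling, (**A2**) is the Restricted Isometry Property (RIP) of order $s$ with constant $\delta=(\kappa-1)/(\kappa+1)$. We use $\kappa$ and $\delta$ interchangeably. We say that *recovery holds* if every $M$ of rank at most $r$ is the unique solution to (1). We call the weights *normalized* if $w_i=1$ for all $i>r$.

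The function $\|\cdot\|_w$ is used in regression [3] and in image denoising [7]. It includes the truncated nuclear norm $T_k(X)=\sum_{i>k}\sigma_i(X)$ of [9]. Lu, Tang, Yan and Lin [11] observed that a concave penalty $\sum_i g(\sigma_i(X))$ is majorized, up to a constant, by $\|\cdot\|_w$ with supergradients of $g$ as weights. This is the basis of their IRNN algorithm. If $g'(0)=1$, the weights at a rank-$r$ iterate are normalized. They also argued that nonconvex low-rank problems are harder to solve than their sparse counterparts. It is natural to ask whether the surrogate also needs better measurements in the matrix case.

The existing theory suggests that it should not. Oymak et al. [15] showed that RIP and null space guarantees for the $L_1$-norm carry over to the nuclear norm. The concave Mirsky inequality [17, 1, 6] does the same for exact recovery by separable concave penalties. In both cases, the worst target for a given null space element shares its singular vectors.

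For the nuclear norm, Cai and Zhang [2] proved recovery when $s=tr$, $t\ge4/3$ and $\delta<\sqrt{(t-1)/t}$. The bound cannot be improved for large $r$; for $t=2$ this is due to Davies and Gribonval [5]. The same threshold governs the rank-restricted matrix LASSO [18].

Less is known for nonconstant weights. The RIP condition of Chen and Li [4] for truncated norms is again the convex one. For vectors, Tran and Webster [16] proved recovery by the sorted $L_1$ penalty under the $L_1$ null space property and a nonstrict variant of it. Lu and Li [12] gave RIP conditions for local and global recovery by the truncated $L_1$ penalty.

In this work, we show that the transfer from vectors to matrices fails for $\|\cdot\|_w$, and we find what replaces it. Recovery holds if and only if every nonzero $H\in\ker\mathcal A$ satisfies
$$
\sum_{i=1}^r w_{r+1-i}\,\sigma_i(H)<\sum_{i=r+1}^m w_{i-r}\,\sigma_i(H).\tag{2}
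$$
For normalized weights and $s=2r$, this is guaranteed by
$$
\sum_{i=1}^r\Big(\frac{\delta}{1-\delta}\,w_i-1\Big)_+^2<2r,\tag{3}
$$
and the resulting bound on $\delta$ is optimal to within $1/(2r)$. **We know of no earlier exact null space condition or sharp RIP bound for (1) with nonconstant weights.** Table 1 illustrates the results.

**Table 1.** Bounds on $\delta$ of order $2r$ for truncation at $k$.

| | $k=0$ | $k=r/2$ | $k=7r/8$ | $k=r$ |
|---|---|---|---|---|
| Sparse recovery, sufficient (Proposition 1) | 0.707 | 0.816 | 0.943 | 1 |
| Low-rank recovery, threshold (Theorem 3) | 0.707 | 0.750 | 0.833 | 1 |
| IRNN from every start, threshold (Theorem 4) | 0.707 | 0.618 | 0.531 | 0.500 |

## 2. Null Space Property of the Weighted Nuclear Norm

In this section, we compute the smallest possible change of $\|\cdot\|_w$ when a given $H$ is added to a matrix of rank at most $r$. Throughout the paper $h_i=\sigma_i(H)$, with $h_i=0$ for $i\notin\{1,\dots,m\}$, and
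$$
d_i=h_{r+i}-h_{r+1-i},\qquad \Psi_w(H)=\sum_{i=1}^m w_id_i .
$$
Thus (2) says that $\Psi_w(H)>0$. Note that $d_i\le0$ for $i\le r$ and $d_i\ge0$ for $i>r$.

### 2.1. Removing the Leading Singular Vectors

With $w_0=0$, we have the nonnegative combination
$$
\|X\|_w=\sum_{k=0}^{m-1}(w_{k+1}-w_k)\,T_k(X).\tag{4}
$$
So we begin with $T_k$.

**Lemma 1.** *Let $\operatorname{rank}M\le r$, let $Z=M+H$ have the SVD $\sum_i\sigma_i(Z)u_iv_i^T$, and let $\Pi_k=I-\sum_{i\le k}u_iu_i^T$. For $0\le q\le r$,*
$$
T_k(Z)-\sum_{i\le q}\sigma_i(\Pi_kM)\ \ge\ \sum_{i>r+k}h_i-\sum_{i\le q}h_i .
$$

**Proof.** Mirsky's inequality [14] states that $\|B-C\|_*\ge\sum_i|\sigma_i(B)-\sigma_i(C)|$. Hence
$$
T_k(Z)=\|\Pi_kZ\|_*\ge\sum_i|\sigma_i(\Pi_kM)-\sigma_i(\Pi_kH)|.
$$
Keep only the terms with $i\le q$ or $i>r$. We have $\sigma_i(\Pi_kM)=0$ for $i>r$, and interlacing gives $h_{i+k}\le\sigma_i(\Pi_kH)\le h_i$. The claim follows. ∎

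### 2.2. The Worst Low-Rank Target

The main point of the next theorem is that one target is the worst for all weights at once.

**Theorem 1.** *Let $w$ be nonnegative and nondecreasing, and let $H\in\mathbb R^{m\times n}$. Let $x_1\ge\dots\ge x_r>0$, and put $x_i=0$ for $i>r$.*

1. *Every $M$ of rank at most $r$ satisfies $\|M+H\|_w-\|M\|_w\ge\Psi_w(H)$.*
2. *If $x_r\ge h_1$, there is $M$ with $\sigma(M)=x$ and $\sigma(M+H)=x+d$. It gives equality in part 1 for every $w$.*
3. *For any such $x$, without the condition $x_r\ge h_1$, there is $M$ with $\sigma(M)=x$ and $\sigma(M+tH)=x+td+O(t^2)$ as $t\downarrow0$.*

**Proof.** First, both sides of part 1 are linear in $w$, so by (4) it suffices to treat $T_k$. Apply Lemma 1 with $q=(r-k)_+$. Since $\sigma_i(\Pi_kM)\ge\sigma_{i+k}(M)$, we get
$$
T_k(M+H)-T_k(M)\ge\sum_{i>r+k}h_i-\sum_{i\le r-k}h_i=\sum_{i>k}d_i .
$$

Second, by orthogonal invariance we may replace $H$ by any matrix with the same singular values. For $i\le r$, put $a=h_{r+1-i}$, $b=h_{r+i}$ and $z=x_i-a+b$. Since $x_i\ge a$ and $z\ge b$, there are unit vectors $u,v\in\mathbb R^2$ whose angle $\varphi$ satisfies $x_iz\sin^2\varphi=ab$. Let
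$$
M_i=x_iuu^T,\qquad H_i=zvv^T-x_iuu^T .
$$
The symmetric matrix $H_i$ has trace $b-a$ and determinant $-ab$, so its singular values are $a$ and $b$. Those of $M_i+H_i$ are $x_i+d_i$ and $0$. Take
$$
M=M_1\oplus\dots\oplus M_r\oplus0,\qquad H=H_1\oplus\dots\oplus H_r\oplus\operatorname{Diag}(h_{2r+1},\dots,h_m),
$$
padded with zero columns. The singular values of $M+H$ are the entries of $x+d$. These are in nonincreasing order, because $d_1\ge\dots\ge d_r$ and $x_r+d_r\ge h_{2r}\ge d_{r+1}\ge\dots\ge d_m$.

Third, for part 3 use instead the blocks
$$
M_i=\begin{pmatrix}x_i&0\\0&0\end{pmatrix},\qquad H_i=\begin{pmatrix}b-a&\sqrt{ab}\\ \sqrt{ab}&0\end{pmatrix}.
$$
Again $H_i$ has singular values $a$ and $b$. Those of $M_i+tH_i$ are $x_i+td_i+O(t^2)$ and $O(t^2)$. The vector $x+td$ is nonincreasing for small $t$, which proves the claim. ∎

Theorem 1 immediately gives the null space condition.

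**Corollary 1.** *Recovery holds if and only if $\Psi_w(H)>0$ for all nonzero $H\in\ker\mathcal A$. If $\Psi_w(H)<0$ for some $H\in\ker\mathcal A$, then for any $r$ prescribed positive singular values there is a target that is not even a local minimizer of (1).*

Part 1 of Theorem 1 is close in spirit to the spectral shift inequality of Hundertmark and Simon [10], which also involves singular values with increasing weights. Parts 2 and 3 use targets that need not share singular vectors with $H$. Section 3.3 shows that this cannot be avoided.

## 3. Restricted Isometry Analysis

In this section, we determine which values of $\kappa$ force (2). We write $p=s-r$ and $\theta=1-1/\kappa$.

### 3.1. A Capped Inequality on the Null Space

As in [2], we compare two random test matrices whose means differ by a null space element. We build them from a projection with a prescribed diagonal. This lets their fluctuations differ from entry to entry.

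**Lemma 2.** *Assume (**A2**). Let $H\in\ker\mathcal A$ and $J=\{i>r:h_i>0\}$. For $i\in J$, let $\pi_i\in(0,1]$ and $\beta_i>0$ satisfy $\sum_J\pi_i=p$ and $\theta h_i/2\le\pi_i\beta_i\le\theta h_i$. Then*
$$
(1-\theta)\sum_{i\le r}h_i^2+\sum_{i\in J}\big(2\pi_i\beta_ih_i-\theta h_i^2-\pi_i\beta_i^2\big)\le0.\tag{5}
$$

**Proof.** By the SVD, assume that $H=\operatorname{Diag}(h)$, and work in the leading square block of size $r+|J|$. By the Schur–Horn theorem [8], every vector in $[0,1]^J$ with integer sum $p$ is the diagonal of a real orthogonal projection of rank $p$. Let $P$ be such a projection with diagonal $\pi$.

Put $\gamma_i=\theta h_i/\pi_i-\beta_i\in[0,\beta_i]$, $B=\operatorname{Diag}(\beta)$ and $C=\operatorname{Diag}(\gamma)$. Define
$$
X=\operatorname{Diag}(h_1,\dots,h_r)\oplus B^{1/2}PB^{1/2},
$$
$$
Y=(1-\theta)\operatorname{Diag}(h_1,\dots,h_r)\oplus\big(-C^{1/2}PC^{1/2}\big).
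$$
Both have rank at most $s$, and $|Y_{ij}|\le|X_{ij}|$ for $i\ne j$. Their diagonals $x,y$ satisfy $x-y=\theta h$, so $\mathcal A(\operatorname{Diag}x)=\mathcal A(\operatorname{Diag}y)$.

Let $D$ be diagonal with independent uniform signs, and let $S_{ij}=e_ie_j^T+e_je_i^T$. The products $D_{ii}D_{jj}$ with $i<j$ are centered and orthonormal. Therefore
$$
\mathbb E\|\mathcal A(DXD)\|^2=\|\mathcal A(\operatorname{Diag}x)\|^2+\sum_{i<j}X_{ij}^2\|\mathcal A(S_{ij})\|^2,
$$
and likewise for $Y$. Subtract the two identities. By (**A2**), which also gives $\|\mathcal A(S_{ij})\|^2\le2\kappa$, we obtain
$$
\|X\|_F^2-\kappa\|Y\|_F^2\le\kappa\big(\|X\|_F^2-\|x\|^2-\|Y\|_F^2+\|y\|^2\big).
$$
This says that $\|x\|^2-\|y\|^2\le\theta\|X\|_F^2$, that is, $\langle h,2x-\theta h\rangle\le\|X\|_F^2$. Finally,
$$
\|B^{1/2}PB^{1/2}\|_F^2=\sum_{i,j}\beta_i\beta_jP_{ij}^2\le\sum_i\beta_i^2\sum_jP_{ij}^2=\sum_i\pi_i\beta_i^2 .
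$$
Substituting this bound gives (5). ∎

The next lemma is the key estimate. Its tail is capped at a level $\alpha$, which is what allows us to use the ordering of the weights.

**Lemma 3.** *Assume (**A2**). For every nonzero $H\in\ker\mathcal A$ there is $\alpha>0$ such that*
$$
\sum_{i\le r}h_i^2+\kappa p\,\alpha^2\le(\kappa-1)\,\alpha\sum_{i>r}\min(h_i,\alpha).\tag{6}
$$

**Proof.** By (**A2**), $\operatorname{rank}H>s$, so $|J|>p$. Suppose that $\theta|J|\le p$. Apply Lemma 2 with $\pi_i=p/|J|\ge\theta$ and $\beta_i=\theta h_i/\pi_i$. The summands over $J$ equal $\theta h_i^2(1-\theta/\pi_i)\ge0$, and the first term of (5) is positive. This contradiction shows that $\theta|J|>p$.

For $\alpha>0$, let $\beta_i=\max(h_i,\alpha)$ and
$$
\pi_i=\theta\ \text{ if }h_i>\alpha,\qquad \pi_i\in[\theta/2,\theta]\ \text{ if }h_i=\alpha,\qquad \pi_i=\frac{\theta h_i}{2\alpha}\ \text{ if }h_i<\alpha .
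$$
As $\alpha$ increases, $\sum_J\pi_i$ decreases from $\theta|J|$ toward $0$, and the middle case fills every jump. So we can choose $\alpha$ and $\pi$ with $\sum_J\pi_i=p$.

Lemma 2 applies to this choice. In each of the three cases, the summand in (5) equals $\pi_i\alpha^2-\theta\alpha\min(h_i,\alpha)$. Multiplying (5) by $\kappa$ gives (6). ∎

### 3.2. The Recovery Threshold

Let $W$ be the piecewise linear function with $W(N)=w_1+\dots+w_N$ at the integers. Define
$$
\kappa_s(w)=\inf\Big\{\frac{\sum_{i\le r}a_i^2+N}{N-p}\ :\ a_i\ge1,\ \ p<N\le m-r,\ \ \sum_{i\le r}w_ia_i\ge W(N)\Big\},\tag{7}
$$
where $N$ is real and $\inf\emptyset=\infty$.

**Theorem 2.** *Assume (**A1**).*

1. *If (**A2**) holds with $\kappa<\kappa_s(w)$, then recovery holds.*
2. *Let $(a,N)$ be feasible in (7), with $N$ an integer and objective value $\kappa$. Then recovery fails for some map satisfying (**A2**) with this $\kappa$.*

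*Consequently, the supremum of the values of $\kappa$ that guarantee recovery lies in $[\kappa_s(w),\kappa_{s+1}(w)]$. It equals $\kappa_s(w)$ if (7) is attained at an integer $N$.*

**Proof.** First, every feasible pair satisfies
$$
w_{r+1}\sum_{i\le r}(a_i-1)\ge\sum_{i\le r}w_i(a_i-1)\ge W(N)-W(r)\ge w_{r+1}(N-r).
$$
So $\sum a_i\ge N$, and the objective is at least $(N^2/r+N)/(N-r)\ge3+2\sqrt2$. Since (**A2**) persists when $\kappa$ increases, we may assume $\kappa\ge3$ in part 1.

Second, suppose that $\Psi_w(H)\le0$ for a nonzero $H\in\ker\mathcal A$. Scale $H$ so that $\alpha=1$ in Lemma 3. Put $a_i=h_{r+1-i}$ for $i\le r$, and $t_i=\min(h_{r+i},1)$ for $i\le m-r$. Then
$$
\sum a_i^2+\kappa p\le(\kappa-1)\sum t_i,\qquad \sum w_it_i\le\sum w_ia_i .\tag{8}
$$
For each $i\le r$, add $\eta_i=(1-a_i)_+$ to both $a_i$ and $t_i$. The second inequality is unaffected. The first survives because $a_i^2$ grows by at most $2\eta_i\le(\kappa-1)\eta_i$. Since $t_i\le a_i$ before the change, we now have $a_i\ge1$ and $t_i\in[0,1]$.

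Let $N=\sum t_i$. As the weights are nondecreasing, $W(N)\le\sum w_it_i$. The first inequality in (8) reads $\sum a_i^2+N\le\kappa(N-p)$. Hence $(a,N)$ is feasible and $\kappa\ge\kappa_s(w)$. By Corollary 1, this proves part 1.

Third, we use maps with a one-dimensional kernel, following [5, 2]. Sort $a$ increasingly, which preserves feasibility. Let the nonzero singular values of $H$ be $a_r,\dots,a_1$ followed by $N$ ones, and let
$$
\mathcal A(X)=\sqrt\kappa\,\Big(X-\frac{\langle X,H\rangle}{\|H\|_F^2}H\Big).\tag{9}
$$
For $\operatorname{rank}X\le s$, we have $\langle X,H\rangle^2\le\|X\|_F^2\sum_{i\le s}h_i^2$. Also $\sum_{i>s}h_i^2=N-p=\|H\|_F^2/\kappa$. Thus (**A2**) holds, while $\Psi_w(H)=W(N)-\sum w_ia_i\le0$. This proves part 2.

Finally, if $(a,N)$ is feasible at order $s+1$, then $(a,\lfloor N\rfloor)$ is feasible at order $s$ with no larger objective. This gives the last assertion. ∎

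For constant weights, $s=tr$ and large $m$, (7) gives the bound $\sqrt{(t-1)/t}$ of [2].

We now solve (7) for normalized weights and $s=2r$. If $w_r=0$, its feasible set is empty, and we put $\delta^*(w)=1$. Otherwise define $\tau>0$, $\delta^*(w)$ and $L$ by
$$
\sum_{i\le r}(\tau w_i-1)_+^2=2r,\qquad \delta^*(w)=\frac{\tau}{1+\tau},\qquad L=\sum_{i\le r}w_i(\tau w_i-1)_+ .
$$
The condition $\delta<\delta^*(w)$ is (3), or equivalently $\kappa<1+2\tau$.

**Theorem 3.** *Let $w$ satisfy (**A1**) and be normalized, and let $s=2r$.*

1. *If (**A2**) holds with $\delta<\delta^*(w)$, then recovery holds.*
2. *If $m\ge4r$ and $\delta^*(w)+\frac1{2r}\le\delta<1$, some map satisfying (**A2**) has a null space element with $\Psi_w(H)<0$. If $L$ is an integer, this holds for every $\delta\in(\delta^*(w),1)$.*

**Proof.** We may assume $w_r>0$. Write $a_i=1+b_i$ with $b_i\ge0$. The last constraint in (7) becomes $N-r\le\sum w_ib_i$, and the objective is $1+(\sum a_i^2+r)/(N-r)$. Now
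$$
\sum a_i^2+r-2\tau\sum w_ib_i=2r+\sum\big(b_i^2-2(\tau w_i-1)b_i\big)\ge0,
$$
with equality at $b_i=(\tau w_i-1)_+$. Thus $\kappa_{2r}(w)\ge1+2\tau$, which proves part 1.

For this choice of $b$, we have $L\le\sum b_i\le\sqrt2\,r$ and $\tau L=\sum(1+b_i)b_i\ge2r$. Either hypothesis of part 2 therefore gives $L\ge1$. So $N=r+\lfloor L\rfloor$ is feasible, with objective $1+2\tau'$, where $\tau'=\tau L/\lfloor L\rfloor$. Moreover,
$$
\frac{\tau'}{1+\tau'}-\frac{\tau}{1+\tau}\le\frac1\tau-\frac1{\tau'}<\frac1{\tau L}\le\frac1{2r},\tag{10}
$$
and $\tau'=\tau$ if $L$ is an integer. Increasing $a_r$ slightly and using (9) gives $\Psi_w(H)<0$. ∎

For $T_k$ with $k<r$, the threshold is
$$
1+2\tau=3+2\sqrt{\frac{2r}{r-k}},\qquad\text{with}\quad L=\sqrt{2r(r-k)} .\tag{11}
$$
In particular, for even $r$, $k=r/2$ and $m\ge4r$, it is exactly $\delta=3/4$. Note also that any weight below $1/\tau$ gives the same threshold as a zero weight.

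### 3.3. Comparison with Sparse Recovery

For a vector $x$, let $T_k(x)$ be the sum of all but its $k$ largest absolute entries. The following sufficient condition is a direct application of the method of [2]. We include it only to establish the gap.

**Proposition 1.** *Let $0\le k<r$. Suppose that $\|x\|^2\le\|Ax\|^2\le\kappa\|x\|^2$ for all $2r$-sparse $x$, with $\delta<\sqrt{r/(2r-k)}$. Then every $r$-sparse $x$ is the unique minimizer of $T_k(z)$ subject to $Az=Ax$.*

**Proof.** Suppose that $z=x+v$ with $0\ne v\in\ker A$ and $T_k(z)\le T_k(x)$. Let $S$ be a set of size $r$ containing the support of $x$, and let $K$ index $k$ largest entries of $|z|$. Put $q=r-k$, $j=|K\setminus S|$ and $Q=(S\cup K)^c$. Then $|S\setminus K|=q+j$. Also $v_Q\neq0$, since $v$ is not $2r$-sparse.

Let $I\subseteq S\setminus K$ consist of $q$ indices at which $|v|$ is smallest. From $\|z_I\|_1+\|v_Q\|_1\le T_k(z)\le T_k(x)\le\|x_I\|_1$ we get
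$$
\|v_Q\|_1\le\|v_I\|_1\le\frac{q}{\sqrt{q+j}}\,\|v_S\| .
$$
Let $\ell=\|v_Q\|_1/(r-j)$, and let $e<r-j$ be the number of entries of $|v_Q|$ above $\ell$. Let $v^0\ne0$ be the restriction of $v$ to these entries and to $S\cup K$. Then $\|v-v^0\|_\infty\le\ell$ and $\|v-v^0\|_1\le(r-j-e)\ell$.

By [2, Lemma 1.1], a vector with these two bounds is the mean of a random $(r-j-e)$-sparse vector $u$, supported within its support, with $\|u\|_\infty\le\ell$. Since $(q+j)(r-j)\ge qr$, we have $\|u\|^2\le(r-j)\ell^2\le\frac qr\|v^0\|^2$.

The vectors $v^0+\frac\theta2u$ and $(1-\theta)v^0-\frac\theta2u$ are $2r$-sparse. Their sum is deterministic and their difference has mean $\theta v$. So their images under $A$ have equal mean square norms, and the RIP gives
$$
\|v^0\|^2\le\frac{(\kappa-1)^2}{4\kappa}\,\mathbb E\|u\|^2\le\frac{\delta^2}{1-\delta^2}\cdot\frac qr\,\|v^0\|^2 .
$$
Thus $\delta^2\ge r/(2r-k)$, a contradiction. ∎

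Proposition 1 applies whenever $\kappa\le4r/(r-k)$. By (11), the matrix threshold grows only like the square root of this quantity.

The gap already appears for $r=2$, $k=1$ and $m=n=6$. Take (9) with $\sigma(H)=(3,1,1,1,1,1)$ and $\kappa=7$. Since $3/4<\sqrt{2/3}$, every restriction $x\mapsto\mathcal A(U\operatorname{Diag}(x)V^T)$ with orthogonal $U,V$ recovers all $2$-sparse vectors by $T_1$. Yet Theorem 1 gives $M$ with nonzero singular values $(3,3)$ such that those of $M+H$ are $(3,1,1,1)$. Both matrices have $T_1=3$, so matrix recovery fails.

## 4. Convergence Analysis

The results above concern global minimizers. In this section, we consider IRNN itself, applied with fixed weights as allowed in [11, Section 4]. The problem is
$$
\min_X\ \lambda\|X\|_w+f(X),\qquad f(X)=\tfrac12\|\mathcal A(X-M)-\xi\|^2,
$$
where $\xi$ is noise. Fix $\mu>\|\mathcal A\|^2$. Each step computes an SVD $Y^j=X^j-\nabla f(X^j)/\mu=\sum_iy_iu_iv_i^T$ and sets
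$$
X^{j+1}=\sum_i(y_i-\lambda w_i/\mu)_+\,u_iv_i^T .\tag{12}
$$
By [11, Theorem 1 and Section 4], each step lowers the objective by at least $\frac12(\mu-\|\mathcal A\|^2)\|X^{j+1}-X^j\|_F^2$. The objective is nonnegative, so $X^{j+1}-X^j\to0$.

**Theorem 4.** *Let $w$ satisfy (**A1**) and be normalized, and let $s=2r$. Put $\bar w=\frac1r\sum_{i\le r}w_i$ and $\nu=\bar w+\sqrt{1+\bar w^2}$.*

1. *If (**A2**) holds with $\delta<\nu/(1+\nu)$, there is $C=C(\mathcal A,w,r)$ such that, for all $M$ of rank at most $r$, all $\xi$, all $\lambda>0$ and every starting point,*
$$
\limsup_{j\to\infty}\|X^j-M\|_F\le C(\lambda+\|\xi\|)^2/\lambda .
$$
2. *If $m\ge4r$, there is a noiseless instance with $\delta\le\nu/(1+\nu)+1/r$ in which (12) has fixed points that stay away from $M$ as $\lambda\downarrow0$. The term $1/r$ can be dropped if $r\sqrt{1+\bar w^2}$ is an integer.*

**Proof.** Let $\Theta(H)=\sum_iw_ih_{r+i}-\sum_{i\le r}h_i$. Since $\nu^2=1+2\nu\bar w$, every real $a$ satisfies
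$$
a^2+1-2\nu(a-\bar w)=(a-\nu)^2.\tag{13}
$$

First, we show that $\Theta>0$ on $\ker\mathcal A\setminus\{0\}$. Suppose that $\Theta(H)\le0$ for such an $H$, scaled so that $\alpha=1$ in Lemma 3. Let $a=\frac1r\sum_{i\le r}h_i$ and $t_i=\min(h_{r+i},1)$. Then
$$
\sum t_i\le\sum w_it_i+r(1-\bar w)\le r(a+1-\bar w).
$$
Since $\sum_{i\le r}h_i^2\ge ra^2$, (6) yields $a^2+1\le(\kappa-1)(a-\bar w)$. By (13), $\kappa\ge1+2\nu$, contrary to the hypothesis. By homogeneity and compactness of the unit sphere, there are now $c,C_0>0$ with
$$
\Theta(H)+C_0\|\mathcal A(H)\|\ge c\|H\|_F\quad\text{for all }H.\tag{14}
$$

Second, let $Z=X^{j+1}$, $H=Z-M$ and $G=\frac\mu\lambda(Y^j-Z)$. By (12), $G=\sum_i\rho_iw_iu_iv_i^T$, where $\rho_i\in[0,1]$ and $\rho_i=1$ whenever $\sigma_i(Z)>0$. Hence
$$
G=\sum_{k=0}^{m-1}(w_{k+1}-w_k)G_k,\qquad G_k=\sum_{i>k}\rho_iu_iv_i^T .
$$
We have $\langle G_k,Z\rangle=T_k(Z)$ and $\langle G_k,M\rangle\le\|\Pi_kM\|_*$. Apply Lemma 1 with $q=r$ and sum over $k$. As $w_m=1$, this gives $\langle G,H\rangle\ge\Theta(H)$.

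Third, $E^j=\lambda G+\nabla f(Z)=(\mu I-\mathcal A^*\mathcal A)(X^j-X^{j+1})$ tends to zero. Taking the inner product with $H$ and using (14), we get
$$
(c\lambda-\|E^j\|_F)\|H\|_F\le(C_0\lambda+\|\xi\|)\|\mathcal A(H)\|-\|\mathcal A(H)\|^2\le\tfrac14(C_0\lambda+\|\xi\|)^2 .
$$
This proves part 1.

For part 2, let $L'=r\sqrt{1+\bar w^2}$ and $N=r+\lfloor L'\rfloor$. Then $\rho=W(N)/(r\nu)\le1$. Put
$$
H=\operatorname{Diag}(I_N,-\nu I_r,0),\quad M=\operatorname{Diag}(0_N,\nu I_r,0),\quad G=\operatorname{Diag}(w_1,\dots,w_N,\rho I_r,0),
$$
so that $\langle G,H\rangle=0$. Use (9) with $\kappa=(r\nu^2+N)/(N-r)$. By (13), $\kappa=1+2\nu L'/\lfloor L'\rfloor$. The bound on $\delta$ follows as in (10), since $\nu L'\ge r$.

Let $t=1-\lambda\rho/(\kappa\nu)$ and $Z=M+tH-\lambda G/\kappa$. The middle block of $Z$ vanishes, and $\nabla f(Z)=-\lambda G$. So $Z-\nabla f(Z)/\mu$ is diagonal. Its entries are $t-\lambda(1/\kappa-1/\mu)w_i$ for $i\le N$, followed by $r$ copies of $\lambda\rho/\mu$ and by zeros.

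Since $\mu>\kappa$, these entries are nonnegative and nonincreasing for small $\lambda$, with ties only at equal weights. Thus (12) returns $Z$. Finally, $Z-M\to H\ne0$ as $\lambda\downarrow0$. ∎

Lowering the leading weights therefore moves the recovery threshold from $1/\sqrt2$ toward $1$, and moves the threshold for success from every start from $1/\sqrt2$ toward $1/2$. The endpoint $1/2$ agrees with the known threshold for the factored formulation at the exact rank; see [13].

## 5. Extension to Concave Penalties

Let $g$ be concave and nondecreasing on $[0,\infty)$, with right derivative $g'$. Assume that
$$
g(0)=0,\qquad g'(0)=1,\qquad tg'(t)/g(t)\to0\ \text{ as }t\to\infty .
$$
After scaling, this covers SCAD, Logarithm, MCP, Capped $L_1$, ETP, Geman and Laplace, that is, all the penalties tabulated in [11] except $L_p$. Consider
$$
\min_X\ R(X)=\sum_ig(\sigma_i(X))\quad\text{s.t.}\quad\mathcal A(X)=\mathcal A(M).\tag{15}
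$$
Near the origin $R$ behaves like the nuclear norm, so any gain must depend on the size of the target. The IRNN weights at the target measure this gain.

**Theorem 5.** *Assume (**A2**) with $s=2r$.*

1. *Let $g$ be differentiable at $x_1\ge\dots\ge x_r>0$, and let $w=(g'(x_1),\dots,g'(x_r),1,\dots,1)$. If $\delta<\delta^*(w)$, every $M$ with nonzero singular values $x_1,\dots,x_r$ is a strict local minimizer of (15).*
2. *Let $1\le k<r$, and let $w$ be the weights of $T_k$. There is $\Lambda=\Lambda(g,m,r,k)$ such that, if $\delta<\delta^*(w)$, every $M$ of rank at most $r$ with $\sigma_k(M)\ge\Lambda$ is the unique global minimizer of (15).*

*If $m\ge4r$ and $\delta^*(w)+\frac1{2r}\le\delta<1$, each conclusion fails for some $\mathcal A$. In part 2 it fails for every choice of $\Lambda$.*

**Proof.** Let $0\ne H\in\ker\mathcal A$, $z=\sigma(M+H)$ and $v_i=g'(z_i)$. Concavity and Theorem 1 give
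$$
R(M+H)-R(M)\ge\|M+H\|_v-\|M\|_v\ge\Psi_v(H).\tag{16}
$$

First, consider part 1. By Theorem 3, Corollary 1 and compactness, $\Psi_w(H)\ge c\|H\|_F$ on $\ker\mathcal A$ for some $c>0$. As $H\to0$ we have $v\to w$, so (16) is positive for small $H$.

For the converse, Theorem 3 supplies $H$ with $\Psi_w(H)<0$. Part 3 of Theorem 1 then supplies $M$ with $R(M+tH)-R(M)=t\Psi_w(H)+o(t)$.

Second, consider part 2. Suppose that $R(M+H)\le R(M)$, and put $u=z_{r+1}$. Weyl's inequality gives $h_{2r+1}\le u$. Split $H$ into its leading part of rank $2r$ and rank-one terms. With $\tau$ as in (11), (**A2**) gives
$$
h_1\le\sqrt\kappa\sum_{i>2r}h_i\le Cu,\qquad C=m\sqrt{1+2\tau}.
$$
In particular $u>0$. For $i\le r$, concavity gives $g(\sigma_i(M))\le g(z_i)+Cu\,g'(u)$. Hence $g(u)\le rCu\,g'(u)$. By the growth assumption, $u\le u_0$ for some $u_0=u_0(g,m,r,k)$. Since $g(t)/t$ is nonincreasing,
$$
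g'(u)\ge\omega:=\frac{g(u_0)}{rCu_0}>0 .
$$

The assumptions imply $g'(t)\to0$, so we can choose $\Lambda>Cu_0$ with $g'(\Lambda-Cu_0)\le\omega/\tau$. Note that $z_k\ge\Lambda-Cu_0$. Let $\tilde w_i=1/\tau$ for $i\le k$, and $\tilde w_i=1$ otherwise. Then $v_i\le g'(u)\tilde w_i$ for $i\le r$, and $v_i\ge g'(u)\tilde w_i$ for $i>r$. The signs of the $d_i$ give $\Psi_v(H)\ge g'(u)\Psi_{\tilde w}(H)$. This is positive because $\delta^*(\tilde w)=\delta^*(w)$. By (16), we have a contradiction.

Third, for the converse of part 2, Theorem 3 supplies $H$ with $\sum_{i>k}d_i<0$. Apply part 2 of Theorem 1 to $\varepsilon H$, with $x_i=\Lambda$ for $i\le k$ and $x_i=\varepsilon h_1$ for $k<i\le r$. The first $k$ singular values do not increase, and $g(t)=t+o(t)$ near zero. Hence
$$
R(M+\varepsilon H)-R(M)\le\varepsilon\sum_{i>k}d_i+o(\varepsilon)<0
$$
for small $\varepsilon$. ∎

## 6. Conclusions and Future Work

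We characterized recovery by the weighted nuclear norm underlying IRNN and determined its RIP threshold at every order $s\ge2r$, up to the rounding of one integer. The surrogate can tolerate much worse conditioning than the nuclear norm, but less than its vector counterpart. With fixed normalized weights, IRNN succeeds from every start below a second threshold, which depends only on the mean of the leading $r$ weights.

Several questions remain. We do not claim that (1) can be solved efficiently between the two thresholds. The constants in Theorems 4 and 5 are not shown to be independent of the dimension. Theorem 4 does not cover weights that change along the iteration, and the RIP does not cover matrix completion. It would be interesting to know whether continuation in the weights can reach the recovery threshold.
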